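# Beyond Top Choices: Full-Ranking Proportional Alignment from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Zhang, Ozdaglar and Parrilo showed that pairwise comparisons suffice for a form of proportional alignment. Their algorithm selects each of $M$ alternatives with probability at least $1/U$ times the share of evaluators who rank it first, where $U$ is the sum of the maximin scores. They left lower-ranked preferences open. We prove that the same factor $1/U$ holds for entire rankings and arbitrary coalitions: the policy lies in the $U$-approximate core for all utilities consistent with the hidden rankings. We also construct a family of monotone, ex post efficient algorithms that lowers the manipulability constant from $1/2$ to the optimal value $1/3$, while keeping the optimal worst-case factor $2/M$ for full rankings. On every Bradley–Terry preference function, each algorithm in the family attains the best proportionality factor that its manipulability constant permits.

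## 1 Introduction

Aligning an AI system with a population requires aggregating preferences that conflict and are only partly observed. Usually, the learner sees only how often one alternative is preferred to another. Without regularization, reinforcement learning from human feedback (RLHF) turns these data into a Borda winner (Siththaranjan et al., 2024). Nash learning from human feedback (NLHF) turns them into a maximal lottery (Munos et al., 2024; Fishburn, 1984). Either method can give probability zero to the favorite of almost half the population.

Kim et al. (2026) addressed this problem with two axioms. Population-proportional alignment (PPA) bounds the probability of an alternative from below in terms of its first-place share. Population-bounded manipulability (PBM) bounds it from above, even when its supporters misreport. Their main result is a pairwise algorithm that satisfies both axioms, along with monotonicity and Pareto efficiency.

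However, PPA protects only groups with a common first choice. An alternative that everyone ranks second may be ignored entirely. Social choice theory offers a stronger requirement, the *core*, under which every coalition is served in proportion to its size (Fain et al., 2016). Ebadian et al. (2024) showed how to approximate the core without knowing utilities, but their rule reads complete rankings. We ask how much of the core can be guaranteed from aggregate pairwise comparisons.

### 1.1 Our contribution

We strengthen the main result of Kim et al. in their own model, with no additional data or assumptions.

First, we extend their guarantee from top choices to full rankings with no loss in the factor (Theorem 4.1). This does not follow from PPA: even perfect PPA can miss the full-ranking requirement by a factor of $M-1$.

Second, we improve the manipulability guarantee (Theorem 4.3). The constant $1/2$ becomes $(M-2)/(2M-3)$ at no cost. With a new algorithm it becomes $1/3$, while the proportionality factor keeps its worst-case value and at least two thirds of its value on every instance.

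Third, we prove matching impossibility results (Theorem 4.5). Both constants are optimal, and the trade-off between the two axioms is exact on every Bradley–Terry instance.

**Organization of the paper.** Section 2 recalls the model and the result that we improve. Section 3 motivates and states the stronger axiom. Section 4 presents the algorithms, their guarantees and their optimality. Section 5 derives consequences for welfare. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Profiles and preference learning

Let $\mathcal Y=\{y_1,\dots,y_M\}$ with $M\ge3$. We identify $y_i$ with $i\in[M]$ and write $a(S)=\sum_{i\in S}a_i$ for a vector $a$. A *profile* $\sigma$ is a distribution over strict rankings of $\mathcal Y$. A *top set* of a ranking consists of its $\ell$ best alternatives, for some $\ell\in[M]$. The evaluators who rank $y_i$ first form the group $G_i$, whose share is $w_i$.

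A profile induces a *preference function* $P$, where $P_{ij}$ is the share of evaluators who prefer $y_i$ to $y_j$. A *probabilistic social choice function* (PSCF) maps profiles to policies $\pi\in\Delta(\mathcal Y)$. A *preference learning algorithm* is a PSCF that depends only on $P$. We call $P$ *Bradley–Terry* (BT) if $P_{ij}=\theta_i/(\theta_i+\theta_j)$ for some positive weights $\theta$.

The maximin scores and their sum are
$$u_i=\min_{j\ne i}P_{ij},\qquad U=\sum_i u_i .$$
Since $P_{ij}\ge w_i$ and $P_{ij}+P_{ji}=1$, we have
$$w_i\le u_i,\qquad u_i+u_j\le1\quad(i\ne j),\qquad 1\le U\le M/2. \tag{1}$$
Alternative $y_i$ is a Condorcet winner exactly when $u_i>1/2$.

### 2.2 Existing axioms and guarantees

We use the following properties of a PSCF.

- **Monotonicity.** Moving $y_i$ up in some rankings, with all other comparisons unchanged, does not decrease $\pi_i$.
- **Ex post efficiency.** If $P_{ji}=1$ for some $j\ne i$, then $\pi_i=0$. This implies the Pareto efficiency axiom of Kim et al., which asks only that $\pi_j\ge\pi_i$.
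- **$\alpha$-PPA.** We have $\pi_i\ge\alpha w_i$ for all $i$. The factor $\alpha>0$ may depend on the instance.
- **$g$-PBM.** Whatever rankings the members of $G_i$ report, including their true ones, $y_i$ receives probability at most $g+(1-g)w_i$. This is $\gamma$-PBM with $\gamma=(1-g,g)$ in the notation of Kim et al. Smaller $g$ is stronger.

**Theorem 2.1** (Kim et al., 2026, Theorems 4.6 and 4.11, Lemma 4.7). *The algorithm $F^*(P)=u/U$ satisfies monotonicity, Pareto efficiency, $(1/U)$-PPA and $(1/2)$-PBM.*

Their proof also gives ex post efficiency. Their Theorem 4.10 states PPA with an explicit lower bound on $1/U$, so Theorem 2.1 is the stronger form of their guarantee. They also show that no preference learning algorithm guarantees a PPA factor above $2/M$ on all profiles.

## 3 Axiomatic framework for full-ranking alignment

### 3.1 Motivating example with a common second choice

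Suppose everyone ranks $y_1$ second, and the other alternatives fill the remaining positions in uniformly random order. Then $w_1=0$ and $w_j=1/(M-1)$ for $j\ne1$. The only policy with perfect PPA is $\pi=w$. It gives each evaluator one of her two best alternatives with probability $1/(M-1)$, although selecting $y_1$ would do so with certainty.

The pairwise data do reveal this agreement:
$$u_1=\frac{M-2}{M-1},\qquad u_j=\frac1{M-1}\quad(j\neq1),\qquad U=\frac{2M-3}{M-1}<2 .$$
Thus $F^*$ gives every evaluator one of her two best alternatives with probability $1/U>1/2$. The next axiom asks for this kind of protection in general.

### 3.2 Proposed axiom

A coalition of share $\tau$ should be able to claim a $\tau$ fraction of the benefit of any policy $\rho$ that it proposes.

**Definition 3.1** ($\alpha$-Full-ranking proportional alignment, $\alpha$-FPA). A policy $\pi$ satisfies *$\alpha$-FPA* at $\sigma$ if, for all $\rho\in\Delta(\mathcal Y)$ and $\tau\in(0,1]$,
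$$\sigma\bigl\{r:\ \pi(S)<\alpha\tau\rho(S)\text{ for some top set }S\text{ of }r\bigr\}<\tau. \tag{2}$$
A PSCF satisfies $\alpha$-FPA if its output does so at every profile.

Call a utility $v:\mathcal Y\to\mathbb R_{\ge0}$ *consistent* with a ranking if it is nonincreasing along that ranking, and write $v(\pi)$ for its expectation under $\pi$. The consistent utilities are exactly the nonnegative combinations of indicators of top sets. Hence (2) is equivalent to the following statement:

> For all consistent utilities, there is no coalition of share $\tau$ and no policy $\rho$ such that every member has $v(\pi)<\alpha\tau\,v(\rho)$.

The concept is the *universal $(1/\alpha)$-core* of Ebadian et al. (2024), with the convention that every member of a blocking coalition must gain strictly. We write it as (2) so that $\alpha$ is directly comparable with the PPA factor.

### 3.3 Limitations of standard PSCFs

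**Proposition 3.2.** *$\alpha$-FPA implies $\alpha$-PPA. Random dictatorship, $\pi=w$, satisfies $1$-PPA, but on the profile of Section 3.1 it violates $\alpha$-FPA for every $\alpha>1/(M-1)$.*

See Appendix B for the proof. This weakness of random dictatorship was already noted by Ebadian et al. (2024). RLHF and NLHF violate PPA for every positive factor (Kim et al., 2026, Proposition 3.5), so they also violate FPA. Table 1 compares these rules with our results.

**Table 1: Guarantees of the PSCFs.**

| PSCF | Pairwise data suffice | PPA factor | FPA factor | PBM constant |
|---|---|---|---|---|
| RLHF, NLHF | ✓ | × | × | × |
| Random dictatorship | × | $1$ | $\le\frac1{M-1}$ in the worst case | $0$ |
| $F^*$, Kim et al. | ✓ | $1/U$ | not addressed | $1/2$ |
| $F^*$, this paper | ✓ | $1/U$ | $1/U$ | $\frac{M-2}{2M-3}$ |
| $F_{1/3}$, this paper | ✓ | $\ge\max\{\frac2{3U},\frac2M\}$ | $\ge\max\{\frac2{3U},\frac2M\}$ | $1/3$ |

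## 4 Algorithmic framework and theoretical guarantees

### 4.1 Bounding coalitions from pairwise preferences

The analysis of Kim et al. rests on the inequality $w_i\le u_i$. Our main tool extends it to all top sets at once.

**Theorem 4.1.** *Let $\sigma$ be any profile, and let $m\in\mathbb R^M_{\ge0}$ have total mass $\tau\in(0,1]$. Then*
$$\sigma\bigl\{r:\ m(S)>u(S)\text{ for some top set }S\text{ of }r\bigr\}<\tau. \tag{3}$$
*Consequently, every policy with $\pi_i\ge\alpha u_i$ for all $i$ satisfies $\alpha$-FPA.*

The proof is given in Appendix C. For intuition, draw an edge from each alternative to its strongest opponent. Let the mass $m$ flow along these edges, with $y_i$ absorbing at most $u_i$. If a top set starts with more mass than it can absorb, some flow leaves it. The evaluator then prefers the tail of a used edge to its head. For the edge out of $y_i$, only a share $u_i$ of evaluators have this preference, and that edge is used only if $y_i$ absorbs its full capacity $u_i$. These shares therefore add up to at most the absorbed mass.

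The condition $\pi\ge\alpha u$ also covers variants of $F^*$. The softmax policy $\pi_i\propto u_ie^{\beta u_i}$ of Kim et al., with $\beta\ge0$, satisfies FPA with $\alpha=1/\sum_j u_je^{\beta u_j}$. If $P$ is estimated within $\varepsilon$ in every entry, then $\hat u_i=\min_{j\ne i}\hat P_{ij}+\varepsilon$ lies in $[u_i,u_i+2\varepsilon]$. Normalizing $\hat u$ therefore gives $\alpha=1/(U+2M\varepsilon)$.

### 4.2 Proposed algorithms with axiomatic guarantees

Fix $g\in[1/3,1/2]$ and define
$$x_i=U-u_i,\qquad c_i=1-(1-g)\min\{1,x_i\}.$$
By (1), the data certify that $w_i\ge\max\{0,1-x_i\}$. The cap $c_i$ is the $g$-PBM bound evaluated at this certified share.

**Definition 4.2.** Let $k\in\arg\max_i u_i$. The algorithm $F_g$ outputs
$$\pi_k=\min\Bigl\{\frac{u_k}U,\ c_k\Bigr\},\qquad \pi_i=\lambda u_i\quad(i\ne k),\qquad\text{where }\ \lambda=\max\Bigl\{\frac1U,\ \frac{1-g}{\max\{1,x_k\}}\Bigr\}.$$

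In words, $F_g$ caps the leading alternative and shares any excess among the others in proportion to their scores. It runs in $O(M^2)$ time. Let
$$g_M=\frac{M-2}{2M-3}\in\Bigl[\frac13,\frac12\Bigr).$$

**Theorem 4.3** (Main theorem). *For every $g\in[1/3,1/2]$, the algorithm $F_g$ is well defined and satisfies:*

1. *monotonicity and ex post efficiency;*
2. *$g$-PBM;*
3. *$\alpha_g$-FPA, where*
$$\alpha_g(P):=\min\Bigl\{\frac1U,\ \frac{c_k}{u_k}\Bigr\}\ \ge\ \max\Bigl\{\frac{2g}U,\ \frac2M\Bigr\}.$$

*Moreover, $F_g(P)=F^*(P)$ and $\alpha_g(P)=1/U$ whenever $g\ge g_M$, or $U\ge1/g$, or there is no Condorcet winner.*

The proof is given in Appendix D. Taking $g=g_M$ strengthens Theorem 2.1 in both axioms: FPA replaces PPA with the same factor, and $g_M$ replaces $1/2$. Taking $g=1/3$ gives $\gamma=(2/3,1/3)$ for every $M$, together with the optimal worst-case factor $2/M$.

### 4.3 Optimal balance between proportionality and manipulability

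Kim et al. use $w\le u$ as an outer approximation of the feasible first-place shares. A better algorithm might therefore exploit the exact feasible set. On BT data this is impossible, because the bounds used by $F_g$ are attained by actual profiles.

**Lemma 4.4.** *Let $P$ be a BT preference function.*

1. *For every $i$, some profile inducing $P$ has $w_i=u_i$.*
2. *If $y_k$ is a Condorcet winner, some profile inducing $P$ has $w_k=\max\{0,1-x_k\}$.*

**Theorem 4.5** (Optimality). *Let $F$ be any preference learning algorithm and $P$ any BT preference function.*

1. *For a policy $\pi$ and $\alpha>0$, the following are equivalent: $\alpha$-FPA holds at every profile inducing $P$; $\alpha$-PPA holds at every such profile; $\pi\ge\alpha u$.*
2. *Suppose $F$ satisfies $g$-PBM with $g\in[1/3,1/2]$. If $F(P)$ satisfies $\alpha$-PPA at every profile inducing $P$, then $\alpha\le\alpha_g(P)$.*
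3. *If $F$ satisfies $(1/U)$-PPA and $g$-PBM, then $g\ge g_M$.*
4. *If $F$ satisfies ex post efficiency and $g$-PBM, then $g\ge1/3$.*

See Appendices E and F for the proofs. Part 2 assumes neither monotonicity nor efficiency. Thus, on BT data, $F_g$ guarantees for full rankings the largest factor that any $g$-PBM algorithm can guarantee even for top choices.

Part 4 does need ex post efficiency. The randomized Borda rule $\pi_i=\binom M2^{-1}\sum_{j\ne i}P_{ij}$ (Barberà, 1979) has $2u_i/M\le\pi_i\le2/M$. It therefore satisfies $(2/M)$-PBM and, by Theorem 4.1, $(2/M)$-FPA. However, it selects even a unanimous favorite with probability only $2/M$.

## 5 Consequences for welfare

Suppose each evaluator has a consistent utility $v$ that is not identically zero. Expectations are over a random evaluator.

**Corollary 5.1.** *Let $\pi$ satisfy $\alpha$-FPA with $\alpha\ge1/M$, and let $\rho$ be any policy.*

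1. *(Nash welfare.) Every coalition $T$ of share $\tau>0$ satisfies*
$$\exp\mathbb E\Bigl[\ln\frac{v(\rho)}{v(\pi)}\Bigm| T\Bigr]\le\frac e{\alpha\tau}.$$
2. *(Proportional fairness.) The equal mixture $\bar\pi$ of $\pi$ and the uniform policy satisfies*
$$\mathbb E\Bigl[\frac{v(\rho)}{v(\bar\pi)}\Bigr]\le\frac2\alpha\bigl(1+\ln(\alpha M)\bigr).$$
3. *(Repeated sampling.) For every $n\ge1$, a random evaluator ranks a draw from $\rho$ strictly above all of $n$ independent draws from $\pi$ with probability at most $1/(\alpha(n+1))$.*

For $F^*$ and the whole population, the first two bounds are $eU$ and $2U(1+\ln(M/U))$. The next result shows that they are optimal within factors of $2e$ and $8$, respectively. Write $H_L=\sum_{s=1}^L1/s$.

**Proposition 5.2.** *Let $M=KL$ with integers $K,L\ge2$. There is a preference function $P$ with $U=K$ such that, for every policy $\pi$, each of the following holds for some profile inducing $P$, some consistent utilities and some $\rho$:*
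$$\exp\mathbb E\Bigl[\ln\frac{v(\rho)}{v(\pi)}\Bigr]\ge\frac K2,\qquad\qquad \mathbb E\Bigl[\frac{v(\rho)}{v(\pi)}\Bigr]\ge\frac{KH_L}2 .$$

Both proofs are in Appendix G.

## 6 Conclusion and future directions

The maximin scores control the claims of all coalitions at all ranks. Proportional alignment from pairwise data therefore extends from top choices to the approximate core with the same factor. Capping one probability then yields the optimal trade-off with manipulability on all BT data. Our upper bounds on the achievable factor cover BT preference functions and the worst case. Determining the best factor for every preference function remains open.

## Appendix A Additional related work

**The core with ordinal preferences.** Given complete rankings, Ebadian et al. (2024) prove that $\Theta(\log M)$ is the best worst-case approximation to the universal core, to Nash welfare and to proportional fairness. We take these three criteria from their work. With pairwise data alone, Theorems 4.1 and 4.5 show that the best worst-case factor for the core is exactly $M/2$. They also show that the factor $U$ is always achievable, and is optimal on each BT instance. The SD-core of Airiau et al. (2023) is a weaker notion, which random dictatorship satisfies.

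**Pluralistic alignment.** Halpern et al. (2026) survey social choice approaches to alignment. Cai and Zheng (2026) achieve the optimal win rate $n/(n+1)$ with $n$ samples, using a policy that depends on $n$ and is defined through comparisons against sets of responses. Corollary 5.1(3) loses a factor $U$ in the failure probability, but uses one policy for all $n$ and only pairwise data. A recent preprint (arXiv:2612.10875) also connects core approximation with pluralistic alignment; we have not compared its results with ours in detail.

**Techniques.** Inequality (3) has the form of a weak-type maximal inequality. Its proof adapts the filling scheme from ergodic theory (Chacon and Ornstein, 1960), which is closely related to the maximal inequality of Hopf (1954). The use of maximin scores, and the observations about them behind monotonicity, efficiency and PBM, come from Kim et al. (2026).

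## Appendix B Proof of Proposition 3.2

Suppose $\pi_i<\alpha w_i$. Take $\tau=w_i>0$ and let $\rho$ be the point mass on $y_i$. Every ranking in $G_i$ has the top set $\{i\}$, so it belongs to the set in (2). That set then has share at least $\tau$, and $\alpha$-FPA fails.

On the profile of Section 3.1, take $\tau=1$ and let $\rho$ be the point mass on $y_1$. Each evaluator's top set $S$ of size two has $\rho(S)=1$ and $w(S)=1/(M-1)$. Hence $\pi=w$ violates (2) when $\alpha>1/(M-1)$. ∎

## Appendix C Proof of Theorem 4.1

For each $i$, choose $f(i)\ne i$ with $P_{i,f(i)}=u_i$. Consider the directed graph with edges $i\to f(i)$. The path from any vertex $j$ eventually enters a cycle, which we denote by $C(j)$.

**Step 1: Every cycle $C$ has $u(C)\ge1$.** In any ranking, the best member $i$ of $C$ is above $f(i)\in C$. So the events "$i$ is above $f(i)$", for $i\in C$, cover all rankings. Their probabilities are the scores $u_i$.

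**Step 2: The mass can be absorbed.** For $t\in\mathbb R^M_{\ge0}$, regard $t_i$ as the flow on the edge $i\to f(i)$. The mass left at $i$ is
$$z_i(t)=m_i+\sum_{j:f(j)=i}t_j-t_i,\qquad\text{so that}\qquad\sum_i z_i(t)=\tau .$$
Call $t$ *feasible* if $z_i(t)\le u_i$ for all $i$.

A feasible flow exists. For each $j$ and each $i\in C(j)$, send the amount $m_ju_i/u(C(j))$ along the path from $j$ to its first visit to $i$. The sum of these flows leaves nothing at vertices outside the cycles. At a vertex $i$ of a cycle $C$, it leaves at most $\tau u_i/u(C)\le u_i$, by Step 1.

**Step 3: A minimal flow uses edges of small total score.** The feasible flows form a nonempty closed subset of $\mathbb R^M_{\ge0}$, so one of them minimizes $\sum_it_i$. Fix such a flow $t$. Write $z=z(t)$ and $B=\{i:t_i>0\}$. We have three facts.

- If $i\in B$, then $z_i=u_i$. Otherwise we could decrease $t_i$ slightly. This raises $z_i$ slightly and lowers $z_{f(i)}$, so it preserves feasibility and contradicts minimality.
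- If $i\notin B$, then $z_i=m_i+\sum_{j:f(j)=i}t_j\ge0$.
- The set $B$ contains no cycle. Otherwise we could subtract a small constant from the flow around that cycle without changing $z$.

We claim that
$$u(B)<\tau. \tag{4}$$
This is clear if $B$ is empty. Otherwise, the third fact gives some $i\in B$ with $f(i)\notin B$, and then $z_{f(i)}\ge t_i>0$. The first two facts now give $u(B)=z(B)\le\tau-z_{f(i)}<\tau$.

**Step 4: Counting the rankings.** Let $S$ be a top set of a ranking $r$ with $m(S)>u(S)$. Since $z(S)\le u(S)$,
$$0<m(S)-z(S)=\sum_{i\in S,\ f(i)\notin S}t_i\ -\sum_{j\notin S,\ f(j)\in S}t_j .$$
Hence some $i\in B$ has $i\in S$ and $f(i)\notin S$. Because $S$ is a top set, $r$ ranks $i$ above $f(i)$. The set $B$ does not depend on $r$, so a union bound shows that the left side of (3) is at most
$$\sum_{i\in B}P_{i,f(i)}=u(B)<\tau .$$

Finally, suppose $\pi\ge\alpha u$ and put $m=\tau\rho$. If $\pi(S)<\alpha\tau\rho(S)$, then $u(S)<m(S)$. Thus (3) implies (2). ∎

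## Appendix D Proof of Theorem 4.3

Write $h_i=\min\{1,x_i\}$. Then $c_i=1-(1-g)h_i$, so $c_i\ge g$ and $c_i\ge1-2h_i/3$.

**Step 1: The output is a policy.** We first show that
$$u_i\le\tfrac12\quad\Longrightarrow\quad u_i/U\le c_i. \tag{5}$$
If $u_i\le1/2$, then $u_i(1+2h_i)\le u_i+x_i=U$. Also, $(1+2h)(1-2h/3)=1+\frac43h(1-h)\ge1$ for $h\in[0,1]$. Hence $u_i/U\le1/(1+2h_i)\le1-2h_i/3\le c_i$.

The entries of $\pi$ are nonnegative, and they sum to one because
$$\sum_{i\ne k}\pi_i=\lambda x_k=\max\Bigl\{\frac{x_k}U,\ (1-g)h_k\Bigr\}=1-\pi_k. \tag{6}$$
If $u_k/U\le c_k$, then (6) gives $\lambda x_k=x_k/U$. So either $\lambda=1/U$ or all the other scores vanish. In both cases,
$$u_k/U\le c_k\quad\Longrightarrow\quad\pi=u/U\ \text{ and }\ \alpha_g=1/U. \tag{7}$$
If the largest score is tied, it is at most $1/2$ by (1). By (5) and (7), the choice of $k$ then does not matter.

**Step 2: One formula for all coordinates.** We claim that, for every $i$,
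$$\pi_i=\min\{c_i,\lambda u_i\}=\min\Bigl\{c_i,\ \max\Bigl\{\frac{u_i}U,\ \max_{j\in[M]}\frac{(1-g)u_i}{\max\{1,x_j\}}\Bigr\}\Bigr\}. \tag{8}$$
The second equality holds because $k$ minimizes $x_j$.

For the first, let $i\ne k$. Then $u_i\le1/2$ by (1), so $u_i/U\le c_i$ by (5). Since $g\ge1/3$, we also have $(1-g)u_i\le(1-g)/2\le g\le c_i$. Therefore $\lambda u_i\le c_i$, as required.

For $i=k$, the claim is immediate when $\lambda=1/U$. When $\lambda>1/U$, we have $\lambda x_k=(1-g)h_k$, so (6) gives $\pi_k=c_k$. In that case $c_k\le u_k/U\le\lambda u_k$, and the claim again holds.

**Step 3: Monotonicity and efficiency.** Moving $y_i$ up cannot decrease $u_i$ or increase any other score. Each of the functions
$$c_i,\qquad \frac{u_i}U,\qquad \frac{u_i}{\max\{1,x_j\}}\quad(j\in[M])$$
is nondecreasing in $u_i$ and nonincreasing in every other score. For the last function with $j\ne i$, note that it equals $u_i/\max\{1,u_i+a\}$, where $a=\sum_{l\ne i,j}u_l\ge0$. Minima and maxima preserve these properties, so (8) gives monotonicity.

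If $P_{ji}=1$ for some $j\neq i$, then $u_i=0$, and (8) gives $\pi_i=0$.

**Step 4: Manipulability.** Let primes denote quantities after $G_i$ changes its reports. The other groups keep their first choices, so $u'_j\ge w_j$ for $j\ne i$. Hence $h'_i\ge1-w_i$, and (8) gives
$$\pi'_i\le c'_i\le1-(1-g)(1-w_i)=g+(1-g)w_i .$$

**Step 5: Proportionality.** Definition 4.2 gives $\pi\ge\alpha_gu$, so Theorem 4.1 yields $\alpha_g$-FPA. Since $1/U\ge\max\{2g/U,2/M\}$, it remains to bound $c_k/u_k$. Write $h=h_k$.

First, $U/u_k=1+x_k/u_k\ge1+h$. Therefore
$$\frac{Uc_k}{u_k}\ge\bigl(1-(1-g)h\bigr)(1+h)\ge2g .$$
The last step holds because the product is concave in $h$, with values $1$ and $2g$ at $h=0$ and $h=1$.

Second, (1) gives $x_k\le(M-1)(1-u_k)$, and hence
$$u_k\le1-\frac h{M-1}. \tag{9}$$
It follows that
$$\frac{c_k}{u_k}\ge\frac{1-2h/3}{1-h/(M-1)}\ge\frac{M-1}{3(M-2)}\ge\frac2M .$$
The second inequality holds because the fraction is decreasing in $h$, as $1/(M-1)<2/3$. The third is equivalent to $(M-3)(M-4)\ge0$, which holds for every integer $M$.

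**Step 6: Agreement with $F^*$.** By (7), it suffices to show $u_k/U\le c_k$ in each case. If there is no Condorcet winner, this is (5). If $U\ge1/g$, then $u_k/U\le g\le c_k$. If $g\ge g_M$, then (9) gives $u_k+h\le(2M-3)/(M-1)$, so
$$1-\frac{u_k}U=\frac{x_k}{u_k+x_k}\ge\frac h{u_k+h}\ge\frac{M-1}{2M-3}\,h=(1-g_M)h\ge1-c_k .\qquad∎$$

## Appendix E Proof of Lemma 4.4

**Part 1.** Fix $i$ and scale the BT weights so that $\max_{j\ne i}\theta_j=1$. Then $u_i=\theta_i/(1+\theta_i)$.

For a distribution $q$ on $\{0,1,2,\dots\}$, define a profile $\sigma^q$ as follows. Draw independently:

- $N$ from $q$;
- for each $j\ne i$, a geometric variable $N_j\in\{1,2,\dots\}$ with success probability $\theta_j$;
- for each $j\ne i$, an exponential variable $E_j$ with rate $\theta_j$.

Rank the alternatives other than $y_i$ by increasing $N_j$, breaking ties by *decreasing* $E_j$. Insert $y_i$ below those with $N_j\le N$ and above the rest.

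For distinct $j,l\ne i$, we have $\Pr[E_j>E_l]=\theta_l/(\theta_j+\theta_l)$. Thus $y_j$ is above $y_l$ with probability
$$\frac{\theta_j(1-\theta_l)+\theta_j\theta_l\cdot\frac{\theta_l}{\theta_j+\theta_l}}{\theta_j+\theta_l-\theta_j\theta_l}=\frac{\theta_j}{\theta_j+\theta_l}, \tag{10}$$
whatever $q$ is. Moreover, $y_i$ is above $y_j$ with probability $\sum_nq_n(1-\theta_j)^n$, where $0^0=1$. Since some $N_j$ equals $1$ almost surely, $y_i$ is first with probability exactly $q_0$.

For $s>0$, let $q^s_n=s(1+s)^{-n-1}$. This is a probability distribution, and
$$\sum_{n\ge0}q^s_n(1-\theta_j)^n=\frac s{s+\theta_j}. \tag{11}$$
With $s=\theta_i$, equations (10) and (11) show that $\sigma^{q^s}$ induces $P$. In this profile, $w_i=q^s_0=u_i$.

**Part 2.** Use the same scaling with $i=k$. Since $y_k$ is a Condorcet winner, $\theta_k>1$. For $j\ne k$, put $p_j=\theta_j/\theta_k<1$. Then $u_j=P_{jk}=p_j/(1+p_j)$.

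*Case $x_k\le1$.* Choose the first-ranked alternative to be $y_j$ with probability $u_j$ for each $j\ne k$, and $y_k$ with probability $1-x_k$. If $y_k$ is not first, place it second. Order the remaining alternatives by increasing values of independent exponential variables with rates $p_j/(1-p_j^2)$.

Then $y_j$ is above $y_k$ with probability $u_j=P_{jk}$. For distinct $j,l\ne k$, the exponential variables place $y_j$ before $y_l$ with probability
$$Q_{jl}=\frac{p_j(1-p_l^2)}{(p_j+p_l)(1-p_jp_l)} .$$
Since $1-u_j-u_l=\frac{1-p_jp_l}{(1+p_j)(1+p_l)}$, the overall probability that $y_j$ is above $y_l$ is
$$u_j+(1-u_j-u_l)Q_{jl}=\frac{p_j}{1+p_j}\Bigl(1+\frac{1-p_l}{p_j+p_l}\Bigr)=\frac{p_j}{p_j+p_l}=P_{jl}.$$
This profile induces $P$ and has $w_k=1-x_k$.

*Case $x_k>1$.* By continuity, there is $s>\theta_k$ with $\sum_{j\ne k}\theta_j/(\theta_j+s)=1$. Apply the previous case to the BT weights in which $s$ replaces $\theta_k$. This gives a profile $\sigma'$ in which $y_k$ is never first. Set
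$$\eta=\frac{q_0^{\theta_k}}{q_0^s}\in(0,1),\qquad q=\frac{q^{\theta_k}-\eta q^s}{1-\eta}.$$
The entries of $q$ sum to one, and
$$(1-\eta)q_n=q_0^{\theta_k}\bigl((1+\theta_k)^{-n}-(1+s)^{-n}\bigr)\ge0 .$$
So $q$ is a distribution with $q_0=0$, and $y_k$ is never first in $\sigma=\eta\sigma'+(1-\eta)\sigma^q$.

Both components of $\sigma$ agree with $P$ on pairs that do not involve $y_k$. By (11), the probability under $\sigma$ that $y_k$ is above $y_j$ is
$$\eta\frac s{s+\theta_j}+\Bigl(\frac{\theta_k}{\theta_k+\theta_j}-\eta\frac s{s+\theta_j}\Bigr)=P_{kj}.$$
Thus $\sigma$ induces $P$ and has $w_k=0$. ∎

## Appendix F Proof of Theorem 4.5

**Part 1.** FPA implies PPA by Proposition 3.2. If $\alpha$-PPA holds at every profile inducing $P$, then Lemma 4.4(1) gives $\pi_i\ge\alpha u_i$ for every $i$. This in turn implies $\alpha$-FPA by Theorem 4.1.

**Part 2.** Let $\pi=F(P)$. Part 1 gives $\pi\ge\alpha u$, and summing yields $\alpha\le1/U$. If there is no Condorcet winner, then $\alpha_g=1/U$ and we are done. Otherwise, apply PBM with truthful reports to the profile of Lemma 4.4(2):
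$$\alpha u_k\le\pi_k\le g+(1-g)\max\{0,1-x_k\}=c_k .$$
Hence $\alpha\le\min\{1/U,c_k/u_k\}=\alpha_g(P)$.

**Part 3.** The profile of Section 3.1 induces the BT preference function with weights $(M-2,1,\dots,1)$. By Part 1, $F$ gives $y_1$ probability at least $u_1/U=g_M$. Since $w_1=0$, PBM forces $g\ge g_M$.

**Part 4.** For each $i\in\{1,2,3\}$, let $j,l$ be the other two indices in that set. Consider the profile in which half the rankings begin $y_j\succ y_i\succ y_l$ and half begin $y_l\succ y_i\succ y_j$. All rankings end with $y_4\succ\dots\succ y_M$.

These three profiles induce the same preference function, so $F$ returns the same policy on them. By ex post efficiency, this policy is supported on $\{y_1,y_2,y_3\}$. Some $y_i$ among these has probability at least $1/3$. In the corresponding profile $w_i=0$, so PBM forces $g\ge1/3$. ∎

These conclusions remain valid if PBM is imposed only on groups of positive share. Whenever we used a profile with $w_i=0$, another profile with the same preference function has $w_i>0$. Mixing the two makes $w_i$ positive and arbitrarily small.

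## Appendix G Proofs of Corollary 5.1 and Proposition 5.2

**Proof of Corollary 5.1.** By PPA, each evaluator's first choice has positive probability, so $v(\pi)>0$. Let $R=v(\rho)/v(\pi)$. If $\pi(S)\ge\rho(S)/s$ for all top sets $S$ of an evaluator, then $R\le s$ for that evaluator. Applying (2) with $\tau=1/(\alpha s)$ when $s\ge1/\alpha$, we obtain
$$\Pr[R>s]\le\min\{1,\ 1/(\alpha s)\}\qquad\text{for all }s>0. \tag{12}$$

For Part 1, (12) gives $\Pr[\ln(\alpha\tau R)>t\mid T]\le e^{-t}$ for $t\ge0$. Integrating yields $\mathbb E[\ln(\alpha\tau R)\mid T]\le1$.

For Part 2, the uniform policy has utility at least $v(\rho)/M$, so $v(\rho)/v(\bar\pi)\le2\min\{R,M\}$. Integrating (12) over $(0,M]$ gives $\mathbb E\min\{R,M\}\le(1+\ln(\alpha M))/\alpha$.

For Part 3, by linearity we may take $\rho$ to be the point mass on some $y_i$. Let $X$ be the probability that $\pi$ assigns to the evaluator's top set ending at $y_i$. By (2), $\Pr[X<s]\le s/\alpha$ for all $s>0$. The probability in question is
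$$\mathbb E(1-X)^n=\int_0^1n(1-s)^{n-1}\Pr[X<s]\,ds\le\frac1{\alpha(n+1)} .\qquad∎$$

**Proof of Proposition 5.2.** Split the alternatives into $K$ blocks of size $L$, and fix a cyclic order on each block. An evaluator ranks the blocks in a given order or in its reverse, each with probability $1/2$. Independently, she ranks each block internally by a uniformly random rotation of its cyclic order.

Comparisons across blocks have probability $1/2$, so $P$ does not depend on the given order of the blocks. Within a block, an alternative beats every other with probability at least $1/L$, with equality against its cyclic predecessor. Hence $u_i=1/L$ for all $i$, and $U=K$.

Given $\pi$, let $A$ and $A'$ be the two blocks of least probability, with $\pi(A)\le\pi(A')$. Then $\pi(A)\le1/K$ and $\pi(A)+\pi(A')\le2/K$. Choose the order of the blocks with $A$ first and $A'$ last. Below, a positive number divided by zero is read as $+\infty$.

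For the first bound, let each utility be the indicator of the evaluator's first block, and let $\rho(A)=\rho(A')=1/2$. The geometric mean of $v(\rho)/v(\pi)$ is
$$\frac1{2\sqrt{\pi(A)\pi(A')}}\ge\frac K2 .$$

For the second bound, take $a\in A$ and let $\rho$ be the point mass on $a$. Let each utility be the indicator of the evaluator's top set ending at $a$. Write $I_{a,s}$ for the cyclic interval of $A$ that has length $s$ and ends at $a$. The evaluators who rank $A$ first contribute
$$\frac1{2L}\sum_{s=1}^L\frac1{\pi(I_{a,s})}$$
to $\mathbb E[v(\rho)/v(\pi)]$. The average of $\pi(I_{a,s})$ over $a\in A$ is $s\,\pi(A)/L\le s/(KL)$. By Jensen's inequality, the contribution averages at least $KH_L/2$ over $a\in A$, so it is at least this large for some $a$. ∎
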